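# Lower Rank Approximation and Factorization of Matrix Polynomials in Time Nearly Linear in the Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal A$ be a real or complex $n\times n$ matrix polynomial of degree at most $d$ and norm at most 1. Suppose that it lies within an unknown distance $\varepsilon$ of a complex matrix polynomial of degree at most $d$ and rank at most $k$. We give a randomized algorithm that computes, to accuracy $\delta$, a matrix polynomial of rank $k$ over the field of $\mathcal A$ at distance at most $(nd)^{O(1)}\sqrt{\varepsilon+\delta}$. All coefficients up to degree $d$, and no others, may be perturbed. No starting point or singular value gap is required. Up to powers of $\log(nd/\delta)$, the cost is $n^\omega d$ bit operations over $\mathbb C$ and $n^\omega d+k^{\omega+1}d$ over $\mathbb R$, for any $\omega$ above the exponent of matrix multiplication. It follows that the real distance to lower rank is at most a polynomial factor times the square root of the complex distance, and we show that this exponent is optimal. The same tools split any square matrix polynomial of norm at most 1 into $d$ complex linear factors, with backward error $\delta$, at the cost stated for $\mathbb C$.

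## 1. Introduction

Exact computation with matrix polynomials is very fast. The rank and a nullspace basis of an $n\times n$ matrix polynomial of degree $d$ can be found in about $n^\omega d$ field operations (Storjohann and Villard, 2005). Such algorithms rely on tests for zero, which lose their meaning when the coefficients are measured or rounded. The numerical task is instead to find a nearby matrix polynomial that really has lower rank.

Giesbrecht, Haraldson and Labahn (2017) study this task over the reals, as part of a programme to carry the fast exact techniques over to floating point data. Their Newton iteration needs a sufficiently good initial guess, and each step costs $O(r^6n^{12}d^6)$ flops for a kernel of dimension $r$. They name approximate factorization as a further problem. In this paper we give algorithms for both problems that need no initial guess and whose bit complexity is nearly linear in $d$.

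Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\|\cdot\|$ be the Frobenius norm of the coefficients. For $\mathcal A\in\mathbb F[t]^{n\times n}$ of degree at most $d$, and $1\le k<n$, put
$$
\operatorname{dist}_k^{\mathbb F}(\mathcal A)=\min\{\|\Delta\mathcal A\| : \Delta\mathcal A\in\mathbb F[t]^{n\times n},\ \deg\Delta\mathcal A\le d,\ \operatorname{rank}(\mathcal A+\Delta\mathcal A)\le k\}.
$$
Rank is taken over $\mathbb F(t)$. Only the overall degree is constrained; we do not treat entrywise degree bounds or other affine structures. With $\langle z\rangle=\max(1,|z|)$, the SVD at each point gives the lower bound
$$
s_k(\mathcal A):=\sup_{z\in\mathbb C}\frac{\sigma_{k+1}(\mathcal A(z))}{\langle z\rangle^{d}}\le\sqrt{d+1}\,\operatorname{dist}_k^{\mathbb C}(\mathcal A). \tag{1.1}
$$

Our main result is Theorem 4.4. For $\|\mathcal A\|\le1$, a randomized algorithm computes to accuracy $\delta$ a feasible perturbation over $\mathbb F$ with
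$$
\|\Delta\mathcal A\|\le (nd)^{O(1)}\sqrt{s_k(\mathcal A)+\delta}.
$$
It uses $\tilde O(n^\omega d)$ bit operations over $\mathbb C$ and $\tilde O(n^\omega d+k^{\omega+1}d)$ over $\mathbb R$, where $\tilde O$ hides powers of $\log(2nd/\delta)$. The output need not be a nearest polynomial of rank $k$. However, if the input agrees with some polynomial of degree at most $d$ and rank at most $k$ to $b$ bits, then with $\delta=2^{-b}$ the output agrees with the input to $b/2-O(\log nd)$ bits, however ill conditioned the input is.

For real $\mathcal A$ we obtain
$$
\operatorname{dist}_k^{\mathbb R}(\mathcal A)\le (nd)^{O(1)}\sqrt{\|\mathcal A\|\operatorname{dist}_k^{\mathbb C}(\mathcal A)}
$$
(Theorem 3.4). A family of $20\times20$ pencils shows that the square root cannot be improved (Theorem 6.1).

Finally, any square $\mathcal A$ with $\|\mathcal A\|\le 1$ can be approximated within $\delta$ by a product of $d$ complex pencils, by a randomized algorithm using $\tilde O(n^\omega d)$ bit operations (Theorem 5.2).

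### 1.1 Previous research

The distance to singularity of a pencil, and its pointwise lower bound, were studied by Byers, He and Mehrmann (1998). Numerical methods have been based on differential equations (Guglielmi, Lubich and Mehrmann, 2017; Gnazzo and Guglielmi, 2023) and on Riemannian optimization (Dopico, Noferini and Nyman, 2024). Das et al. (2026) treat every target rank by alternating least squares. These are local methods, and they do not bound the computed distance in terms of the optimal one. Noferini and Poloni (2026) survey the area.

A matrix polynomial with invertible leading coefficient and simple eigenvalues has an exact factorization into linear factors (Gohberg, Lancaster and Rodman, 2009). This classical result does not control the size of the factors.

Our proofs draw on several earlier ideas.

- Hochstenbach, Mehl and Plestenjak (2023) project an exactly singular pencil to a regular one, whose spurious eigenvalues are of a left or a right type. We construct such a division when the input is only close to lower rank.
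- Colbrook (2026) regularizes the matrix eigenproblem by observing that an eigenvalue which moves quickly under a rank one change must soon collide with another. Lemma 2.3 is a version of this principle.
- Maximal volume arguments come from Gu and Eisenstat (1996) and Goreinov and Tyrtyshnikov (2001). Volume sampling is due to Deshpande et al. (2006), and Shah and Urschel (2026) use it for pivoting. Poulson (2020) samples determinantal distributions by elimination.
- Our eigensolver combines the piecewise approximation of Moroz (2021) with the algorithm of Banks et al. (2020). The compression of Cauchy matrices follows Greengard and Rokhlin (1987) and Hackbusch (1999).

### 1.2 Outline

Section 2 finds a $k\times k$ pivot block whose Schur complement is small away from its poles. Section 3 cancels each pole from the left or from the right, keeping conjugate poles together in the real case. Section 4 makes the construction fast. Section 5 treats factorization, and Section 6 compares real and complex perturbations.

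## 2. Preliminaries and Geometry of the Pivot Block

Throughout, $d\ge1$ and $N=kd$. We write $x\lesssim y$ if $x\le(2nd)^cy$ for an absolute constant $c$. The spectral norm is $\|\cdot\|_2$. Rectangular inputs can be padded with zeros.

**Problem 2.1.** Given $\mathcal A\in\mathbb F[t]^{n\times n}$ with $\deg\mathcal A\le d$ and $\|\mathcal A\|\le1$, an integer $1\le k<n$, and $0<\delta<1/2$, find $\Delta\mathcal A\in\mathbb F[t]^{n\times n}$ of degree at most $d$ such that $\mathcal A+\Delta\mathcal A$ has rank $k$ and
$$
\|\Delta\mathcal A\|\lesssim\sqrt\varepsilon,\qquad\text{where }\ \varepsilon:=s_k(\mathcal A)+\delta.
$$

If $T$ is $k\times k$ of degree $d$ and $\det T$ has $N$ distinct roots $\lambda_i$, its *eigenvalues*, then
$$
T(t)^{-1}=\sum_{i=1}^N\frac{x_iy_i}{t-\lambda_i}. \tag{2.1}
$$
Here the columns $x_i$ and rows $y_i$ satisfy $T(\lambda_i)x_i=0$, $y_iT(\lambda_i)=0$ and $y_iT'(\lambda_i)x_i=1$.

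We need the following consequence of Koebe's one-quarter and growth theorems (Duren, 1983, Chapter 2).

**Fact 2.2.** *Let $\varphi$ be holomorphic and injective on $|\tau|<\rho$, and suppose that it omits a point at distance $g$ from $\varphi(0)$. Then $|\varphi(\tau)-\varphi(0)|\le16g|\tau|/\rho$ for $|\tau|\le\rho/2$.*

Let $w$ list the $\nu=2kn$ entries of the constant matrices $P,Q,E_0,E_1$ in
$$
\mathcal A_w=\begin{pmatrix}I&P\\0&I\end{pmatrix}\mathcal A\begin{pmatrix}I&0\\Q&I\end{pmatrix}+\delta\begin{pmatrix}E_0+t^dE_1&0\\0&0\end{pmatrix}=\begin{pmatrix}T&B\\C&D\end{pmatrix}, \tag{2.2}
$$
where $T$ is $k\times k$. In this section we also allow $k=n$, in which case statements about $B,C,D$ are void.

The polynomial $f(t;w)=\det T$ is affine in each coordinate of $w$. Let $\mathcal D(w)$ be the product of its discriminant, as a polynomial of degree $N$ in $t$, and its coefficients of $t^0$ and $t^N$. Then $\mathcal D$ has degree at most $2N$ in each coordinate. It is not identically zero: take $P=0$, $Q=0$, $E_1=cI$ and $E_0=-c\operatorname{diag}(1,\dots,k)$, and let $c\to\infty$.

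Put $\rho=1/(800N\nu(\nu+1))$. Call $w$ *safe* if $\mathcal D(w+\tau e_j)\ne0$ for all $j$ and all complex $|\tau|<\rho$. For safe $w$, let $g_i$ be the distance from $\lambda_i$ to the set consisting of $0$ and the other eigenvalues of $T$.

**Lemma 2.3.** *If $w$ is safe and $|\tau|\le\rho/2$, the roots of $f(t;w+\tau e_j)$ can be numbered so that $|\lambda_i(\tau)-\lambda_i|\le16g_i|\tau|/\rho$.*

*Proof.* On $|\tau|<\rho$ the roots form $N$ holomorphic branches that never meet and never vanish. If a point $z$ is a root for two values of $\tau$, it is a root for all $\tau$, since $f$ is affine in $\tau$. In that case $z$ is a constant branch and no other branch visits it. Hence a nonconstant branch $\lambda_i(\tau)$ is injective, and it omits $0$ and every $\lambda_l(0)$ with $l\ne i$. Apply Fact 2.2. ∎

Let $h$ be the largest power of two not exceeding $\rho/(2000Nd)$. Let $\Omega$ be the complement of the open discs with centres $\lambda_i$ and radii $g_i/(40Nd)$. These discs have disjoint closures.

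**Theorem 2.4.** *Choose $w$ uniformly from $\{0,h,\dots,1-h\}^\nu$. With probability at least $0.99$, $w$ is safe and, for all $z\in\Omega$,*
$$
\|T(z)^{-1}B(z)\|\lesssim1,\qquad \|T(z)^{-1}\|\lesssim\delta^{-1}\langle z\rangle^{-d},\qquad \|F(z)\|\lesssim\varepsilon\langle z\rangle^d,
$$
*where $F=D-CT^{-1}B$.*

*Proof.* By the Schwartz–Zippel lemma, $\mathcal D(w)=0$ with probability at most $2N\nu h$. A nonzero restriction of $\mathcal D$ to a coordinate line has at most $2N$ roots. The corresponding coordinate of $w$ is within $\rho$ of one of them with probability at most $6N\rho$. Thus $w$ is unsafe with probability at most $8N\nu\rho$, and the same holds for each $w+he_l$. All these $\nu+1$ points are safe with probability at least $0.99$, and we assume that they are.

By Lemma 2.3, passing from $w$ to $w+he_l$ at most doubles each $g_i$. Here we use that if $\lambda_m$ attains the distance $g_i$, then $g_m\le g_i$. A second application shows that, for $|\tau|\le h$, the $i$th root at either $w+\tau e_j$ or $w+he_l+\tau e_j$ is within $48g_ih/\rho<g_i/(40Nd)$ of $\lambda_i$. Therefore $f(z;\cdot)$ does not vanish at these parameters when $z\in\Omega$.

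An affine function $a+b\tau$ with no zero in $|\tau|\le h$ has $|b|\le|a|/h$. Writing subscripts for derivatives in $w$, we obtain
$$
|f_j|\le |f|/h,\qquad |f_j+hf_{jl}|\le|f+hf_l|/h,\qquad\text{and so}\quad |f_{jl}|\le3|f|/h^2. \tag{2.3}
$$
For the coordinates in $Q$, $E_0$ and $E_1$, the ratios $f_j/f$ are the entries of $T^{-1}B$, $\delta T^{-1}$ and $\delta z^dT^{-1}$. This proves the first two bounds.

An entry of $F(z)$ equals $\det M/f$, where $M$ is $T(z)$ bordered by one more row and column of $\mathcal A_w(z)$. Changing an entry of $P$ or $Q$ performs an elementary row or column operation on $\mathcal A_w$. Hence each $k\times k$ minor of $M$ is, up to sign, one of $f,f_j,f_l,f_{jl}$. By (2.3),
$$
|\det M|=\sigma_{k+1}(M)\,\|\operatorname{adj}M\|_2\lesssim\sigma_{k+1}(\mathcal A_w(z))\,|f|\lesssim\varepsilon\langle z\rangle^d|f|.\qquad∎
$$

From now on we fix a $w$ with these properties. It is real, so $\mathcal A_w$ is defined over $\mathbb F$.

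**Corollary 2.5.** *We have*
$$
\|C(\lambda_i)x_i\|\,\|y_iB(\lambda_i)\|\lesssim\varepsilon g_i\langle\lambda_i\rangle^d,\qquad \|x_i\|\,\|y_i\|\lesssim\delta^{-1}g_i\langle\lambda_i\rangle^{-d},
$$
*and $\delta\lesssim g_i\le|\lambda_i|\lesssim\delta^{-1}$.*

*Proof.* On the $i$th disc, $\langle z\rangle^d$ varies by a bounded factor. Integrating $F$ and $T^{-1}$ around it gives the two residue bounds. The second, together with $y_iT'(\lambda_i)x_i=1$, gives $g_i\gtrsim\delta$. Letting $z\to\infty$ in Theorem 2.4 shows that the inverse of the leading coefficient of $T$ has norm $\lesssim\delta^{-1}$, which bounds the eigenvalues. ∎

## 3. Rank Reduction by Cancelling Poles

The pole of $F$ at $\lambda_i$ disappears if either $C(\lambda_i)x_i$ or $y_iB(\lambda_i)$ vanishes. We will make the first vanish on a set $S$ of indices and the second on its complement. The set must be chosen so that both interpolation problems are well conditioned.

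### 3.1 The interpolation data

Choose $R\in[1,1+1/d]$ at distance at least $1/(8Nd)$ from every $|\lambda_i|$. This excludes at most a quarter of the interval. Since $g_i\le|\lambda_i|$, the circle $|z|=R$ lies in $\Omega$. Define
$$
q(t)=t^{d+1}-R^{d+1},\qquad \ell(t)=8Nd\,(t-R),\qquad \mu_i=1/\ell(\lambda_i),
$$
and let $\zeta_0=R,\zeta_1,\dots,\zeta_d$ be the roots of $q$, which we call *nodes*. Then $|\mu_i|\le1$. Up to $\lesssim$ in both directions, $|\mu_i|$ equals $\langle\lambda_i\rangle^{-1}$ and $|q(\lambda_i)|$ equals $\langle\lambda_i\rangle^{d+1}$.

Partition the indices into *groups*. If $\mathbb F=\mathbb R$, each pair of nonreal conjugate eigenvalues forms a group, and its members have $\theta_i=|\operatorname{Im}\mu_i|$. Every other index forms a group by itself and has $\theta_i=1$. In a pair, $g_i\le2|\operatorname{Im}\lambda_i|$. Hence $\theta_i\gtrsim g_i\langle\lambda_i\rangle^{-2}$ in all cases.

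Put
$$
a_i=C(\lambda_i)x_i/q(\lambda_i),\qquad b_i=\mu_i\,y_iB(\lambda_i).
$$
Corollary 2.5 gives $\|a_i\|\|b_i\|\lesssim\varepsilon\theta_i$. We may therefore rescale $(x_i,y_i)$ to $(cx_i,y_i/c)$ so that
$$
\|a_i\|\lesssim\sqrt\varepsilon,\qquad\|b_i\|\lesssim\theta_i\sqrt\varepsilon, \tag{3.1}
$$
with $\|x_i\|$ equal for the two members of a pair.

Let $W$ have the blocks $x_i/(\zeta_j-\lambda_i)$, with block rows $1\le j\le d$ and columns $1\le i\le N$. With $\mathsf M=\operatorname{diag}(\mu_i)$, set
$$
W'=\begin{pmatrix}W\\W\mathsf M\end{pmatrix},\qquad G=I+W^*W,\qquad G'=I+W'^*W'.
$$
A subscript $S$ selects columns of $W$ and $W'$, and principal submatrices of $G$ and $G'$. For $J$ disjoint from $S$, write $G_{J|S}=G_J-G_{J,S}G_S^{-1}G_{S,J}$. This Schur complement satisfies $G_{J|S}\succeq I$.

### 3.2 Choosing a side for each pole

Put $\Xi=100N$, $K=8N\Xi$ and $p_i=K/\theta_i$. For a union of groups $S$, define the weight
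$$
\Phi(S)=\det G_S\prod_{i\notin S}p_i.
$$

**Definition 3.1.** The *defect* of an index $i$ is
$$
c_i(S)=\begin{cases}\theta_i^2\,G_{i|S}/(\Xi K^2),&i\notin S,\\[2pt] (K/\Xi)\,\big((G'_S)^{-1}\big)_{ii},&i\in S.\end{cases}
$$
A union of groups $S$ is *admissible* if $\sum_ic_i(S)\le4N$.

Moving a conjugate pair in or out of $S$ tests only a $2\times2$ determinant, which does not bound both eigenvalues. The extra rows $W\mathsf M$ compensate for this.

**Lemma 3.2.** *Let $S$ be a union of groups and let $J$ be the group of $i$. If $\Phi(S\triangle J)\le\Xi\,\Phi(S)$, then $c_i(S)\le1$.*

*Proof.* If $i\notin S$, then $G_{J|S}\succeq I$ gives $G_{i|S}\le\det G_{J|S}\le\Xi K^2/\theta_i^2$.

Let $i\in S$. On row vectors indexed by $S$, define a norm by
$$
|v|_G^2=vG_S^{-1}v^*=\min_\gamma\big(\|\gamma\|^2+\|v-\gamma W_S\|^2\big),
$$
and define $|v|_{G'}$ in the same way from $W'$. Since $\|\mathsf M\|_2\le1$,
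$$
|v|_{G'}\le|v|_G,\qquad|v\mathsf M_S|_{G'}\le|v|_G. \tag{3.2}
$$
Let $Y$ be the principal submatrix of $G_S^{-1}$ on $J$, so that $\det Y=\det G_{S\setminus J}/\det G_S$. If $J=\{i\}$, then $|e_i|_{G'}^2\le Y\le\Xi/K$, as required.

Suppose that $J=\{i,i'\}$, and let $\eta_1\le\eta_2$ be the eigenvalues of $Y$. The hypothesis says that $\eta_1\eta_2\le\Xi\theta_i^2/K^2$. Complex conjugation permutes the rows of $W_S$ and, up to phases, permutes its columns by exchanging conjugate indices. The diagonal entries of $Y$ are therefore equal. Hence $Y$ has a unit row eigenvector $v$ for $\eta_1$ whose two entries have modulus $2^{-1/2}$. Extend $v$ by zeros. Then
$$
v\mathsf M_S-\mu_{i'}v=v_i(\mu_i-\mu_{i'})e_i,\qquad |\mu_i-\mu_{i'}|=2\theta_i,
$$
and (3.2) gives $|e_i|_{G'}^2\le2\eta_1/\theta_i^2$. We also have $|e_i|_{G'}^2\le|e_i|_G^2\le\eta_2$. The geometric mean of these bounds is at most $\sqrt{2\Xi}/K\le\Xi/K$. ∎

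### 3.3 The perturbation

**Theorem 3.3.** *Every admissible set $S$ yields a solution of Problem 2.1, by the formulas below.*

*Proof.* Admissibility gives $\operatorname{tr}(G'_S)^{-1}\le1/2$, so $W_S'^*W'_S\succeq I$. By (3.1), the least norm solution of $\gamma W'_S=(a_i)_{i\in S}$ has $\|\gamma\|\lesssim\sqrt\varepsilon$. Let $\gamma_j^0$ and $\gamma_j^1$ be its blocks that multiply the $j$th block rows of $W$ and $W\mathsf M$. Set
$$
\Delta C(t)=\sum_{j=1}^d\Big(\gamma_j^0+\frac{\gamma_j^1}{\ell(t)}\Big)\frac{q(t)}{t-\zeta_j}. \tag{3.3}
$$
This is a polynomial of degree at most $d$ and norm $\lesssim\sqrt\varepsilon$. Moreover $\Delta C(\lambda_i)x_i/q(\lambda_i)=-(\gamma W')_i$, so
$$
(C+\Delta C)(\lambda_i)\,x_i=0\qquad(i\in S). \tag{3.4}
$$

Next let $\beta$ have rows $\beta_i=-b_i$ for $i\notin S$, and put $\beta_S=-G_S^{-1}G_{S,S^c}\beta_{S^c}$. By admissibility and (3.1),
$$
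\|W\beta\|^2\le\operatorname{tr}\beta^*G\beta=\operatorname{tr}\beta_{S^c}^*G_{S^c|S}\beta_{S^c}\le\Big(\sum_{i\notin S}\|b_i\|\,G_{i|S}^{1/2}\Big)^2\lesssim\varepsilon.
$$
Set
$$
\Delta B(t)=\ell(t)\,T(t)\sum_{i=1}^N\frac{x_i\beta_i}{t-\lambda_i}. \tag{3.5}
$$
This is a polynomial of degree at most $d$, and $y_i\Delta B(\lambda_i)=\ell(\lambda_i)\beta_i$. Thus
$$
y_i\,(B+\Delta B)(\lambda_i)=0\qquad(i\notin S). \tag{3.6}
$$
The function $T^{-1}\Delta B$ vanishes at $\zeta_0$ and equals $\ell(\zeta_j)(W\beta)_j$ at the other nodes. It therefore has norm $\lesssim\sqrt\varepsilon$ at every node, and interpolation gives $\|\Delta B\|\lesssim\sqrt\varepsilon$.

If $\mathbb F=\mathbb R$, replace $\Delta B$ and $\Delta C$ by their coefficientwise real parts. Both $S$ and the set of nodes are closed under conjugation, so (3.4), (3.6) and all the bounds persist.

By (3.4) and (3.6), every residue of
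$$
\widetilde D=(C+\Delta C)\,T^{-1}(B+\Delta B)
$$
is zero. Since $\widetilde D=O(t^d)$ at infinity, it is a polynomial of degree at most $d$. Furthermore,
$$
\widetilde D-D=-F+\Delta C\,(T^{-1}B)+(C+\Delta C)(T^{-1}\Delta B).
$$
By Theorem 2.4, each term has norm $\lesssim\sqrt\varepsilon$ at the $d+1$ nodes. Hence $\|\widetilde D-D\|\lesssim\sqrt\varepsilon$. The matrix polynomial
$$
\mathcal A+\Delta\mathcal A:=\begin{pmatrix}I&-P\\0&I\end{pmatrix}\begin{pmatrix}T&B+\Delta B\\C+\Delta C&\widetilde D\end{pmatrix}\begin{pmatrix}I&0\\-Q&I\end{pmatrix} \tag{3.7}
$$
has rank $k$, and $\|\Delta\mathcal A\|\lesssim\delta+\sqrt\varepsilon\lesssim\sqrt\varepsilon$. ∎

**Theorem 3.4.** *For $\mathcal A\in\mathbb F[t]^{n\times n}$ of degree at most $d$, and $1\le k<n$,*
$$
\operatorname{dist}_k^{\mathbb F}(\mathcal A)\lesssim\sqrt{\|\mathcal A\|\,s_k(\mathcal A)}\lesssim\sqrt{\|\mathcal A\|\operatorname{dist}_k^{\mathbb C}(\mathcal A)}.
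$$

*Proof.* We may scale so that $\|\mathcal A\|=1$. A union of groups maximizing $\Phi$ is admissible by Lemma 3.2. Apply Theorem 3.3, let $\delta\to0$, and use (1.1). ∎

## 4. A Fast Algorithm for Lower Rank Approximation

Fix any $\omega$ greater than the exponent of matrix multiplication, and put $L=\log(2nd/\delta)$. A number is *moderate* if it is at most $2^{L^{O(1)}}$. To *compute* a quantity means to approximate it within $2^{-L^c}$, for any prescribed constant $c$. Input coefficients are read only to the precision needed.

We use one principle for rounding errors. Consider a calculation made of matrix sums, products and inverses, in which all matrices, including the inverses, have moderate norm. Each operation amplifies small errors by a moderate factor. If every chain of dependent operations has length $\tilde O(1)$, the total amplification is moderate, so $\tilde O(1)$ bits of precision suffice. An $m\times m$ product then costs $\tilde O(m^\omega)$ bit operations. So does an inverse, by the Newton–Schulz iteration.

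### 4.1 The eigenvalues of the pivot block

**Fact 4.1** (Banks et al., 2020, Theorem 1.6). *Given $M\in\mathbb C^{m\times m}$ with $\|M\|_2\le1$ and $0<\eta<1$, a randomized algorithm finds a diagonal $\Lambda$ and an invertible $V$ with $\|M-V\Lambda V^{-1}\|_2\le\eta$ and $\|V\|_2\|V^{-1}\|_2\le32m^{2.5}/\eta$. It succeeds with probability $1-O(1/m)$ and uses $m^\omega\log^{O(1)}(m/\eta)$ bit operations.*

The conclusion can be checked, up to a factor two, at the same cost. Repetition therefore makes the failure probability as small as we need.

**Lemma 4.2.** *With probability at least $0.99$, the eigenvalues of $T$ and its unit left and right eigenvectors can be computed in $\tilde O(k^\omega d)$ bit operations.*

*Proof.* By Corollary 2.5, the residues of $T^{-1}$ and the reciprocals of the eigenvalue gaps are moderate. The same holds for the transpose of $T$ and for $t^dT(1/t)$. It is thus enough to find the eigenvalues in the closed unit disc and their right eigenvectors.

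Let $\varrho$ run through $1/2,1/4,\dots$, stopping at the first value at most $1/d$. Associate with $\varrho$ the annulus $1-2\varrho\le|z|\le1-\varrho$, extending the last one to $|z|=1$. In each annulus place $O(1/\varrho)$ centres $c$, equally spaced on $O(1)$ circles, so that every point of it is within $\varrho/8$ of a centre. There are $O(d)$ centres in all, and $\|T(c+\varrho u)\|\lesssim1$ for $|u|\le1$.

Write $T(c+\varrho u)=\sum_lT_{c,l}u^l$. For a sufficiently large $m=\tilde O(1)$, put
$$
T_c(u)=u^mI+\sum_{l<m}T_{c,l}u^l.
$$
Then $\|T_c(u)-T(c+\varrho u)\|\lesssim2^{-m}$ for $|u|\le1/2$. In terms of the coefficients $T_j$ of $T$, we have $T_{c,l}=\sum_j\binom jl\varrho^lc^{j-l}T_j$. One Fourier transform for each circle, each $l$ and each matrix entry computes all these matrices, at total cost $\tilde O(k^2d)$.

Apply Fact 4.1, after scaling, to the block companion matrix $M_c$ of $T_c$. This gives the eigenpairs of some $M_c+E$ with $\|E\|_2\le2^{-m}$. Let $(u,v)$ be one of them, with $|u|\le1/2$ and $\|v\|=1$. The blocks of $v$ satisfy $v_l=u^lv_0+O(2^{-m})$. Hence $\|v_0\|\ge1/2$ and $\|T(z)v_0\|\lesssim m2^{-m}$ at $z=c+\varrho u$. By (2.1),
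$$
v_0=\sum_i\frac{x_iy_i\,T(z)v_0}{z-\lambda_i},
$$
unless $z$ is itself an eigenvalue, a case that follows by continuity. So $z$ is within a moderate multiple of $m2^{-m}$ of one $\lambda_i$. The other terms of the sum are similarly small, so $v_0$ is that close to a multiple of $x_i$.

Conversely, suppose that $|\lambda_i-c|\le\varrho/8$, and consider the circle of radius $\min(g_i/2,\varrho/8)$ about $\lambda_i$. Since $T^{-1}$ is moderate on it, no eigenvalue crosses it as $T(c+\varrho u)$ is deformed linearly to $T_c(u)$. By the preceding paragraph, none crosses it as $M_c$ is deformed to $M_c+E$. Thus $\lambda_i$ is found. Duplicates are removed by sorting on a grid finer than the gaps. ∎

### 4.2 Block Cauchy matrices

Let $X$ have blocks $u_i/(\zeta-\lambda_i)$. Here $\zeta$ ranges over some of $e\le d+1$ equally spaced nodes on $|z|=R$, the index $i$ ranges over $O(me)$ of the eigenvalues, and the $u_i$ are moderate vectors of dimension $O(m)$, with $m\le n$. Put
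$$
H=\begin{pmatrix}I&X\\-X^*&I\end{pmatrix}.
$$
Eliminating the node indices of $H$ leaves $I+X^*X$. Below, $Z$ denotes a nonnegative diagonal matrix of moderate norm.

**Lemma 4.3.**

*(a) Products with $X$ and $X^*$, and linear systems with any principal submatrix of $H+Z$, can be computed for $\tilde O(m)$ moderate right-hand sides in $\tilde O(m^\omega e)$ bit operations.*

*(b) Given moderate $p_i\ge1$, a set $S$ can be sampled with probability proportional to $\det(I+X^*X)_S\prod_{i\notin S}p_i$ at the same cost, within total variation distance $2^{-L^c}$.*

*(c) Let $\Upsilon$ be a moderate diagonal matrix. There is a balanced binary tree of index sets $\alpha$, depending only on the points and the block sizes, with the following property. After $\tilde O(m^{\omega+1}e)$ bit operations of preparation, one can change an entry of $Z$ or $\Upsilon$, or compute a sum $\sum_{i\in\alpha}\Upsilon_{ii}\big((H+Z)^{-1}\big)_{ii}$, in $\tilde O(m^\omega)$ bit operations.*

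*Proof.* Sort the indices of $H$ by the argument of the attached node or eigenvalue, and bisect the list recursively. The points of two sibling intervals $\alpha_1,\alpha_2$ lie in sectors with disjoint interiors. Apart from $O(1)$ nodes, whose rows we keep as they are, the nodes of $\alpha_1$ lie on $O(\log 2e)$ arcs, each contained in a disc whose radius $\varrho$ is at most half the distance from its centre $c$ to the sector of $\alpha_2$. For $\zeta$ on such an arc and $\lambda$ in that sector,
$$
\frac1{\zeta-\lambda}=\sum_{l\ge0}\Big(\frac{c-\zeta}{\varrho}\Big)^l\frac{\varrho^l}{(c-\lambda)^{l+1}}
$$
converges with ratio at most $1/2$. Truncate after $\tilde O(1)$ terms, and do the same with $\alpha_1$ and $\alpha_2$ exchanged. For their parent $\alpha$ this gives
$$
H_\alpha=\operatorname{diag}(H_{\alpha_1},H_{\alpha_2})+U_\alpha V_\alpha^*, \tag{4.1}
$$
with explicit moderate factors having $\tilde O(m)$ columns.

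The truncation only changes $X$ slightly, so the Hermitian part of $H$ is still $I$. Every principal submatrix of $H+Z$, and every Schur complement in one, has Hermitian part $\succeq I$ and hence an inverse of spectral norm at most 1. In particular, enough terms make the effect on solutions, and the relative effect on principal minors, as small as required. We work with the truncated matrix.

We will use the Woodbury identity: if $M=M_0+UV^*$, then
$$
M^{-1}=M_0^{-1}-M_0^{-1}U(I+V^*M_0^{-1}U)^{-1}V^*M_0^{-1}.
$$
The inner inverse equals $I-V^*M^{-1}U$, and so is moderate in all our applications.

(a) Products follow directly from (4.1). To solve on $\alpha$, append $U_\alpha$ to the right-hand sides, solve once on each child, and apply the identity. Use dense arithmetic when $|\alpha|\le m$. There are always $\tilde O(m)$ right-hand sides, so a system on a larger $\alpha$ costs $\tilde O(|\alpha|m^{\omega-1})$. Deleting indices and adding $Z$ both preserve (4.1).

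(b) Put $p_i=0$ at the node indices. We must sample a set $S$ of indices of $H$ with weight $\det H_S\prod_{i\notin S}p_i$. At an interval $\alpha$ we hold a matrix $M$ that plays the role of $H$ for the conditional distribution on $\alpha$. Partition it according to the two children. Summing the weights over all choices in $\alpha_2$ shows that $S_1=S\cap\alpha_1$ is to be sampled with the matrix
$$
M_{11}-M_{12}(M_{22}+\operatorname{diag}p)^{-1}M_{21}.
$$
Given $S_1$, the rest is sampled with the matrix $M_{22}-M_{2,S_1}M_{S_1}^{-1}M_{S_1,2}$. At a leaf, the index is included with probability $M/(M+p_i)$.

We keep $M$ in the form $\operatorname{diag}(H_{\alpha_1},H_{\alpha_2})+UV^*$. The first of the two matrices above is then
$$
H_{\alpha_1}+\big(U_1-M_{12}(M_{22}+\operatorname{diag}p)^{-1}U_2\big)V_1^*,\qquad M_{12}=U_1V_2^*,
$$
and the second has the same form. The new factor is obtained from (a) and the Woodbury identity. Applying (4.1) to the child adds $\tilde O(m)$ columns, so the width stays $\tilde O(m)$.

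Each $M$ is a Schur complement of the kind considered above, with $\|M\|_2\le\|H\|_2+\|H\|_2^2$. The factors therefore grow by at most a fixed moderate multiple per level. We again use dense matrices when $|\alpha|\le m$. Each level costs $\tilde O(m^\omega e)$. Earlier leaves affect later calculations only through their discrete outcomes, so all chains of numerical dependence have length $\tilde O(1)$.

(c) Put $M_\alpha(x)=(H+Z+x\Upsilon)_\alpha$. Let $\mathbf U_\alpha$ and $\mathbf V_\alpha$ collect the rows $\alpha$ of the factors in (4.1) of all proper ancestors of $\alpha$. At $x=0$, store the value and derivative of $Y_\alpha=\mathbf V_\alpha^*M_\alpha^{-1}\mathbf U_\alpha$, and the logarithmic derivative of $\det M_\alpha$.

Partition $Y=Y_{\alpha_1}+Y_{\alpha_2}$ so that its first block corresponds to $U_\alpha$ and $V_\alpha$. Then
$$
Y_\alpha=Y_{22}-Y_{21}(I+Y_{11})^{-1}Y_{12},\qquad \det M_\alpha=\det M_{\alpha_1}\det M_{\alpha_2}\det(I+Y_{11}).
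$$
So the data at $\alpha$ follow from those at its children in $\tilde O(m^\omega)$ operations. An update recomputes one path to the root. A query recomputes the path from $\alpha$ to the root with the derivatives at all siblings set to zero. The logarithmic derivative at the root is then the required sum. Stored data depend only on the current leaves, so errors do not accumulate over updates. ∎

### 4.3 Description of the algorithm

**Algorithm 1: Lower rank approximation**

*Input:* $\mathcal A$, $k$ and $\delta$ as in Problem 2.1.

*Output:* the coefficients of $\mathcal A+\Delta\mathcal A$, to accuracy $\delta$.

1. Choose $w$ as in Theorem 2.4 and form $T,B,C,D$.
2. Compute the eigenvalues and eigenvectors of $T$, and choose $R$.
3. Compute $a_i$ and $b_i$, and scale them to satisfy (3.1).
4. If $\mathbb F=\mathbb C$, sample $S$ with probability proportional to $\Phi(S)$.
5. If $\mathbb F=\mathbb R$, start with $S=\emptyset$. While the computed total defect exceeds $3N$, find an $i$ with $c_i(S)>1$ and move its group into or out of $S$.
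6. Return (3.7).

**Theorem 4.4.** *With probability at least $0.9$, Algorithm 1 returns $\mathcal A+\Delta\mathcal A$ to accuracy $\delta$ for a solution $\Delta\mathcal A$ of Problem 2.1. It uses $\tilde O(n^\omega d)$ bit operations if $\mathbb F=\mathbb C$, and $\tilde O(n^\omega d+k^{\omega+1}d)$ if $\mathbb F=\mathbb R$.*

*Proof.* Steps 1 and 2 are covered by Theorem 2.4 and Lemma 4.2. Since $g_i\gtrsim\delta$, real eigenvalues and conjugate pairs can be recognized.

For Step 3, Lagrange interpolation gives
$$
\frac{C(\lambda_i)x_i}{q(\lambda_i)}=-\sum_{j=0}^d\frac{C(\zeta_j)}{q'(\zeta_j)}\,\frac{x_i}{\zeta_j-\lambda_i}.
$$
So Lemma 4.3(a), with $m=n$, computes all the $a_i$ for unit $x_i$. If $\hat y_i$ is a unit left eigenvector, it likewise computes $\hat y_iB(\lambda_i)/q(\lambda_i)$ and $\hat y_iT'(\lambda_i)x_i/q(\lambda_i)$. Their quotient is $b_i/\mu_i$, and the denominator has a moderate reciprocal by Corollary 2.5. So does $\theta_i$. Multiply $x_i$ by a number within a factor two of
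$$
\big((\|b_i\|/\theta_i+\eta)/(\|a_i\|+\eta)\big)^{1/2},
$$
using the same number within a pair, where $1/\eta$ is a sufficiently large moderate number. This achieves (3.1) and keeps $W$ moderate.

Step 4 uses Lemma 4.3(b). The map $S\mapsto S\triangle\{i\}$ is a bijection, so $\Phi(S\triangle\{i\})/\Phi(S)$ has expectation 1. By Markov's inequality, all $N$ ratios are at most $\Xi$ with probability at least $0.99$. Lemma 3.2 then shows that $S$ is admissible.

For Step 5, use Lemma 4.3(c) with $m=k$, once for $W'$ and once for $W$ padded with zero rows to the same shape. Let $Z_{ii}$ equal a large moderate number $\Lambda$ at the eigenvalue indices outside $S$, and zero elsewhere. Restricting $Z$ to the eigenvalue indices, we have
$$
\big((G'+Z)^{-1}\big)_{ii}\to\big((G'_S)^{-1}\big)_{ii}\quad(i\in S),\qquad \Lambda-\Lambda^2\big((G+Z)^{-1}\big)_{ii}\to G_{i|S}\quad(i\notin S)
$$
as $\Lambda\to\infty$, with errors at most a fixed moderate multiple of $1/\Lambda$. We also maintain the sums of $\theta_i^2$ over $\alpha\setminus S$. The total defect of any interval of the tree can then be computed in $\tilde O(k^\omega)$ operations.

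If the computed total exceeds $3N$, descend the tree, always entering the child with the larger average defect per eigenvalue. This reaches an index with $c_i(S)>1$. By Lemma 3.2, moving its group multiplies $\Phi$ by more than $\Xi$. Since $0\le\log\Phi\le\tilde O(N)$, the loop ends after $\tilde O(kd)$ moves, with an admissible set.

In Step 6, Lemma 4.3(a) gives $\beta$ and $W\beta$. It also gives $\gamma$, since $W_S'^*W'_S\succeq I$ implies that $\Lambda(I+\Lambda W_S'^*W'_S)^{-1}$ is within $1/\Lambda$ of $(W_S'^*W'_S)^{-1}$. Formulas (3.3) and (3.5) give the values of $\Delta C$ and $\Delta B$ at the nodes. There $\|T^{-1}\|\lesssim1/\delta$, so $O(d)$ dense matrix operations and Fourier interpolation give (3.7).

The failure probabilities sum to less than $0.1$. A run that exceeds the time bound is stopped. ∎

## 5. Factorization into Linear Factors

An exact factorization need not exist. For example, if $J$ is a nonzero nilpotent $2\times2$ matrix, then $t^2I-J$ is not a product of two $2\times 2$ pencils, because $J$ has no square root. We show that an approximate factorization can always be found quickly.

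Apply Section 2 with $k=n$ and with $\delta/(4n)$ in place of $\delta$, so that $\|T-\mathcal A\|\le\delta/2$. Choose $R$ as in Section 3.1. In this section only, $\lesssim$ hides a fixed power of $2nd/\delta$.

Consider $n\times n$ polynomials $\mathcal P$ of degree $e$ that have $ne$ distinct eigenvalues, all among those of $T$. In terms of the expansion (2.1) of $\mathcal P^{-1}$, put
$$
\operatorname{res}(\mathcal P)=\max_i\,\langle\lambda_i\rangle^e\|x_i\|\|y_i\|,\qquad\kappa(\mathcal P)=\|\mathcal P\|\operatorname{res}(\mathcal P).
$$
On the circle $|z|=R$ we have $\|\mathcal P(z)^{-1}\|\lesssim\operatorname{res}(\mathcal P)$. Corollary 2.5 gives $\kappa(T)\lesssim1$.

**Lemma 5.1.** *Let $1\le b<e$. There is a factorization $\mathcal P=\mathcal U\mathcal V$ into polynomials of the same kind, of degrees $e-b$ and $b$, with*
$$
\|\mathcal U\|\lesssim\|\mathcal P\|,\quad\operatorname{res}(\mathcal U)\lesssim\operatorname{res}(\mathcal P),\quad\|\mathcal V\|\lesssim\kappa(\mathcal P),\quad\operatorname{res}(\mathcal V)\lesssim1.
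$$
*Suppose that $\|\mathcal P\|$ and $\kappa(\mathcal P)$ are moderate. Given $\mathcal P$ and its eigenvalues and unit right eigenvectors, the same data for $\mathcal U$ and $\mathcal V$ can be computed in $\tilde O(n^\omega e)$ bit operations, with failure probability at most $1/(50d)$.*

*Proof.* Take $\|x_i\|=1$, write $\kappa=\kappa(\mathcal P)$, and now let $q=t^b-R^b$. For a row polynomial $v$ of degree at most $b$, put $\operatorname{ev}(v)=(v(\lambda_i)x_i/q(\lambda_i))_i$. Since $v\mathcal P^{-1}$ vanishes at infinity,
$$
v(t)=\sum_i\frac{v(\lambda_i)x_iy_i}{t-\lambda_i}\,\mathcal P(t).
$$
Evaluating on $|z|=R$ gives
$$
\|v\|\lesssim\kappa\,\|\operatorname{ev}(v)\|. \tag{5.1}
$$
Let $X$ have blocks $x_i/(\zeta-\lambda_i)$, where $\zeta$ runs over the roots of $q$. For $v=\sum_\zeta\gamma_\zeta\, q/(t-\zeta)$ we have $\operatorname{ev}(v)=-\gamma X$. Hence $\sigma_{nb}(X)\gtrsim1/\kappa$.

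*Choice of eigenvalues.* Put $\xi=100dN^2$ and take $\tau^2\ge4N^2\xi(1+\sigma_{nb}(X)^{-2})$. Sample $S$ with weight $\tau^{-2|S|}\det(I+\tau^4X_S^*X_S)$. By the Markov argument used above, with probability at least $1-1/(100d)$ no change of one or two indices multiplies the weight by more than $\xi$. This has three consequences.

- Deletions give $\operatorname{tr}(I+\tau^4X_S^*X_S)^{-1}\le N\xi/\tau^2\le1/2$. So the columns of $X_S$ are independent, and $\det(I+\tau^4X_S^*X_S)\le2\det(\tau^4X_S^*X_S)$.
- Insertions show that every column of $X$ is within $\sqrt\xi/\tau$ of the span of $X_S$. By the choice of $\tau$, that span is all of $\mathbb C^{nb}$. Thus $|S|=nb$.
- An exchange therefore multiplies $|\det X_S|^2$ by at most $2\xi$. Cramer's rule gives $\|X_S^{-1}X\|\lesssim1$.

*The factors.* Let $\Gamma=(x_i)_{i\in S}\,X_S^{-1}$, with $n\times n$ blocks $\Gamma_\zeta$, and put
$$
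\mathcal V_0(t)=q(t)\Big(I-\sum_\zeta\frac{\Gamma_\zeta}{\zeta-t}\Big).
$$
This is monic of degree $b$. The matrix $\operatorname{ev}(\mathcal V_0)=(x_i)_i-\Gamma X$ vanishes on $S$ and has norm $\lesssim1$. By (5.1), its $n$th singular value is $\gtrsim1/\kappa$. Choose a constant matrix $\Theta$ such that the singular values of $\Theta\operatorname{ev}(\mathcal V_0)$ lie in $[1/2,2]$, and put $\mathcal V=\Theta\mathcal V_0$. Then $\|\mathcal V\|\lesssim\kappa$ by (5.1).

The eigenvalues of $\mathcal V$ are exactly the $\lambda_i$ with $i\in S$, and $\mathcal V^{-1}$ has residues of the form $x_i\tilde y_i$. Thus $\mathcal U=\mathcal P\mathcal V^{-1}$ is a polynomial. The residues of $\mathcal U^{-1}=\mathcal V\mathcal P^{-1}$ are $q(\lambda_j)\operatorname{ev}(\mathcal V)_j\,y_j$ for $j\notin S$. Hence $\operatorname{res}(\mathcal U)\lesssim\operatorname{res}(\mathcal P)$.

For $i\in S$, the row polynomial $v_i=q(\lambda_i)\tilde y_i\mathcal V/(t-\lambda_i)$ has degree less than $b$, and $\operatorname{ev}(v_i)$ agrees with $e_i$ on $S$. So $\operatorname{ev}(v_i)$ is a row of $X_S^{-1}X$. For $j\notin S$, its $j$th entry is
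$$
q(\lambda_i)\,\tilde y_i\operatorname{ev}(\mathcal V)_j/(\lambda_j-\lambda_i).
$$
Since $|\lambda_j-\lambda_i|\lesssim1$, we obtain $\|q(\lambda_i)\tilde y_i\|\lesssim1$, that is, $\operatorname{res}(\mathcal V)\lesssim1$. Evaluating $\mathcal P\mathcal V^{-1}$ on the circle gives $\|\mathcal U\|\lesssim\|\mathcal P\|$.

*Cost.* Lemma 4.3 provides $S$, $\Gamma$ and $\operatorname{ev}(\mathcal V_0)$, with $\Gamma$ obtained by a regularized solve as in Step 6. To find $\Theta$, let $Y=\operatorname{ev}(\mathcal V_0)\operatorname{ev}(\mathcal V_0)^*$. Start from a scalar matrix, with moderate inverse, for which $\Theta Y\Theta^*\preceq I$, and iterate $\Theta\leftarrow\frac12(3I-\Theta Y\Theta^*)\Theta$. Each eigenvalue $x$ of $\Theta Y\Theta^*$ becomes $x(3-x)^2/4$, so $\tilde O(1)$ steps suffice.

The factor $\mathcal U$ is found by evaluation and interpolation on the circle. Its right eigenvectors are the columns $\operatorname{ev}(\mathcal V)_j$ with $j\notin S$. They have norm $\gtrsim1/\kappa$, because $y_j\,\mathcal U'(\lambda_j)\mathcal V(\lambda_j)x_j=1$, and so can be normalized stably. ∎

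**Theorem 5.2.** *Let $\mathcal A\in\mathbb C[t]^{n\times n}$ have degree at most $d$ and norm at most 1, and let $0<\delta<1/2$. In $\tilde O(n^\omega d)$ bit operations one can find complex $n\times n$ pencils $\mathcal L_1,\dots,\mathcal L_d$, with entries of $\tilde O(1)$ bits, such that with probability at least $0.9$*
$$
\|\mathcal A-\mathcal L_1\mathcal L_2\cdots\mathcal L_d\|\le\delta.
$$

*Proof.* Apply Lemma 4.2 to $T$, and then apply Lemma 5.1 recursively with $b=\lfloor e/2\rfloor$. Each level multiplies $\kappa$ by at most a fixed power of $2nd/\delta$. There are $O(\log 2d)$ levels, so every polynomial in the recursion has moderate norm and moderate $\kappa$.

For fixed choices of $S$ and $\Theta$, the formulas in Lemma 5.1 amplify small errors in their input by a moderate factor. Hence the leaves can be computed as approximations to exact linear factors of $T$.

Use the maximum of the spectral norm on the unit circle, which is submultiplicative. Any product of consecutive exact leaves is a product of $O(\log 2d)$ polynomials from the recursion, and so has norm at most a moderate $\Pi\ge1$. Errors of size $\eta$ in the leaves therefore change the full product by at most $\Pi\big((1+\Pi\eta)^d-1\big)$. A suitable moderate $1/\eta$ makes the change at most $\delta/2$ in the Frobenius norm. The failure probabilities again sum to less than $0.1$. ∎

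## 6. Comparison of Real and Complex Perturbations

Giesbrecht, Haraldson and Labahn (2017) compare real and complex perturbations on a small example, where the reported distances nearly agree. In general the two distances can differ by the full square root allowed by Theorem 3.4.

**Theorem 6.1.** *There are real $20\times20$ pencils $\mathcal A_\eta$ of bounded norm and a constant $c>0$ such that, for all small $\eta>0$,*
$$
\operatorname{dist}_{19}^{\mathbb C}(\mathcal A_\eta)\le\sqrt2\,\eta^2,\qquad\operatorname{dist}_{19}^{\mathbb R}(\mathcal A_\eta)\ge c\,\eta.
$$

*Proof.* Let
$$
F(t)=\sum_{j=0}^8F_jt^j=\begin{pmatrix}1+t^4&2t^2+t^6\\2t^2+t^6&1+3t^4+t^8\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$
Then $\det(F+uJ)=1+u^2$. Let $Z$ be the block down-shift on $(\mathbb R^2)^9$, let $B_0$ be the first block column of the identity, and let $C_0=-(F_0\ \cdots\ F_8)$. Put
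$$
\mathcal A_\eta=\begin{pmatrix}I-tZ&\eta B_0\\\eta C_0&0\end{pmatrix}.
$$
The Schur complement of $I-tZ$ is $\eta^2F$. Adding $\sqrt{-1}\,\eta^2J$ to the zero block makes the pencil singular, which proves the first bound.

Suppose that, along a sequence $\eta\to0$, real pencils of norm $o(\eta)$ make $\mathcal A_\eta$ singular. The perturbed Schur complement, divided by $\eta^2$, has the form $\widetilde F+E$. Here $E$ is a real $2\times2$ pencil, and $\widetilde F\to F$ uniformly on the unit disc. Singularity means that
$$
\det\widetilde F+\operatorname{tr}\big(\operatorname{adj}(E)\widetilde F\big)+\det E=0. \tag{6.1}
$$
Put $m=\max(1,\|E\|)$ and pass to a subsequence on which $1/m$ converges and $E/m\to\hat E$. Divide (6.1) by $m$. Since $\det E$ has degree at most 2 and $\det F=1$, the limit
$$
\operatorname{tr}\big(\operatorname{adj}(\hat E)F\big)=\hat E_{22}F_{11}-(\hat E_{12}+\hat E_{21})F_{12}+\hat E_{11}F_{22}
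$$
has degree at most 2. The three entries of $F$ here have degrees 4, 6 and 8, and their multipliers have degree at most 1. All three multipliers must vanish, so $\hat E=uJ$ for a real polynomial $u$.

If $m$ stays bounded, then $E\to u_1J$ with $u_1$ real, and (6.1) gives $1+u_1^2=0$. This is impossible. If $m\to\infty$, dividing (6.1) by $m^2$ gives $u^2=0$, contradicting $\|\hat E\|=1$. ∎

## 7. Conclusions and Future Work

A matrix polynomial that is close to rank $k$ at every complex point can be moved to rank $k$, over its own field and within the same degree bound, in time nearly linear in the degree. The perturbation is within a polynomial factor of the square root of the normalized pointwise lower bound. Over the reals, that exponent is optimal. The same selection of eigenvalues gives a stable factorization into complex linear factors.

We have not optimized the polynomial and logarithmic factors, and the algorithms have not been implemented. Three questions remain open here: whether the term $k^{\omega+1}d$ can be removed in the real case, whether real inputs have a comparable factorization into real quadratic factors, and whether the method extends to symmetric and other structured perturbations.

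## References

Banks, J., Garza-Vargas, J., Kulkarni, A., Srivastava, N., 2020. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. arXiv:1912.08805.

Byers, R., He, C., Mehrmann, V., 1998. Where is the nearest non-regular pencil? Linear Algebra Appl. 285, 81–105.

Colbrook, M. J., 2026. Deterministic regularisation of the nonsymmetric eigenproblem. arXiv:2611.28614.

Das, S., Dmytryshyn, A., Dopico, F. M., Gulliksson, M., 2026. Generic factorizations and alternating direction method for fixed-rank approximation of matrix polynomials. arXiv:2611.04799.

Deshpande, A., Rademacher, L., Vempala, S., Wang, G., 2006. Matrix approximation and projective clustering via volume sampling. Theory of Computing 2, 225–247.

Dopico, F. M., Noferini, V., Nyman, L., 2024. A Riemannian optimization method to compute the nearest singular pencil. SIAM J. Matrix Anal. Appl. 45.

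Duren, P. L., 1983. Univalent Functions. Springer.

Giesbrecht, M., Haraldson, J., Labahn, G., 2017. Computing lower rank approximations of matrix polynomials. arXiv:1712.04007.

Gnazzo, M., Guglielmi, N., 2023. Approximating the closest structured singular matrix polynomial. arXiv:2301.06335.

Gohberg, I., Lancaster, P., Rodman, L., 2009. Matrix Polynomials. SIAM.

Goreinov, S. A., Tyrtyshnikov, E. E., 2001. The maximal-volume concept in approximation by low-rank matrices. Contemp. Math. 280, 47–51.

Greengard, L., Rokhlin, V., 1987. A fast algorithm for particle simulations. J. Comput. Phys. 73, 325–348.

Gu, M., Eisenstat, S. C., 1996. Efficient algorithms for computing a strong rank-revealing QR factorization. SIAM J. Sci. Comput. 17, 848–869.

Guglielmi, N., Lubich, C., Mehrmann, V., 2017. On the nearest singular matrix pencil. SIAM J. Matrix Anal. Appl. 38, 776–806.

Hackbusch, W., 1999. A sparse matrix arithmetic based on $\mathcal H$-matrices. Part I. Computing 62, 89–108.

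Hochstenbach, M. E., Mehl, C., Plestenjak, B., 2023. Solving singular generalized eigenvalue problems. Part II: projection and augmentation. SIAM J. Matrix Anal. Appl. 44.

Moroz, G., 2021. New data structure for univariate polynomial approximation and applications to root isolation, numerical multipoint evaluation, and other problems. arXiv:2106.02505.

Noferini, V., Poloni, F., 2026. Matrix nearness problems revisited. arXiv:2610.40313.

Poulson, J., 2020. High-performance sampling of generic determinantal point processes. Phil. Trans. R. Soc. A 378.

Shah, R., Urschel, J., 2026. Entry growth in Gaussian elimination. arXiv:2608.19189.

Storjohann, A., Villard, G., 2005. Computing the rank and a small nullspace basis of a polynomial matrix. Proc. ISSAC 2005, 309–316.
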